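# Exactness of the Convex Lifting of Scalar Variational Models: A Proof without the Coarea Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pock, Cremers, Bischof, and Chambolle showed that a scalar variational model with a convex regularizer and a nonconvex data term can be solved by thresholding a minimizer of a convex problem in one more dimension. We give an elementary proof of this theorem and of the accompanying flux representation. One mollification estimate for two test fields replaces the coarea formula and the analysis of level surfaces. Orthogonal projection supplies the continuous fields needed for duality. The Lagrangian is nonnegative, lower semicontinuous, convex in the gradient, continuous in the other variables, and finite at zero gradient. For a minimizer of finite energy, almost every threshold in $(0,1)$ yields a global solution, and every threshold in $(0,1)$ does if the Lagrangian grows at least linearly. The solution has finite variation, and it is a Sobolev function if the growth is superlinear and the domain is Lipschitz.

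## 1. Introduction

Many models in imaging add a convex penalty on the gradient to a data term with several local minima. Descent methods for such a model can stop far from its global minimum. When the unknown is scalar, this difficulty can be removed by optimizing over subgraphs.

### 1.1. Discrete setting

Ishikawa [9] showed that a labeling problem with linearly ordered labels and convex pairwise interactions is a minimum cut problem on a graph with an additional label direction. The data term plays no role in this reduction and may be arbitrary.

### 1.2. Spatially continuous setting

Pock, Cremers, Bischof, and Chambolle [13] treat the energies

$$F(u)=\int_\Omega f(x,u(x),\nabla u(x))\,dx \tag{1.1}$$

with $f$ convex in its last argument. They express $F(u)$ as a convex functional $\mathcal F$ of the characteristic function of the subgraph of $u$, and minimize $\mathcal F$ over functions with values in $[0,1]$. Their main result, Theorem 3.1, says that thresholding a relaxed minimizer solves the original problem. Their Theorem 3.2 writes the energy as a maximal flux, which is the form used in computations.

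### 1.3. Contributions

We prove both theorems and keep their numbers.

- **Thresholding.** We cut a minimizer into a thin layer and a remainder. A short estimate (Lemma B) shows that the cut costs no energy, so the rescaled layer is again a minimizer. As its thickness tends to zero, it converges to the thresholded function.
- **Duality.** The nearly optimal test fields are projections of arbitrary continuous fields onto the constraint sets. The argument is the same for linear growth, superlinear growth, and gradient constraints.
- **Prerequisites.** We use basic measure theory, finite-dimensional convexity, mollification, the Sobolev chain rule, and Poincaré's inequality. We use no coarea formula, reduced boundary, chain rule for $BV$, Reshetnyak theorem, or selection theorem.

The statement in [13] leaves some conditions implicit. Exceptional thresholds can occur without a growth bound, the threshold $0$ needs a finiteness condition, and the solution need not be integrable on an irregular domain. We state these conditions and show in Remark 3.3 that they cannot be dropped. As in [13], linear growth requires extending $F$ to functions of bounded variation.

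Section 2 discusses earlier proofs. Section 3 proves the two theorems, and section 4 applies them to the regularizers of [13].

## 2. Related work

The lifting builds on Dal Maso [8], Alberti, Bouchitté, and Dal Maso [1], and Chambolle [6]. Thresholding of relaxed minimizers appears in [7].

The proof in [13] rests on the identity

$$\mathcal F(v)=\int_0^1\mathcal F(\mathbf 1_{\{v>s\}})\,ds .$$

It is derived there from the coarea formula in $BV$ and from the fact that the direction of $Dv$ agrees with the measure-theoretic normal of almost every level set. Lower semicontinuity of $\mathcal F$ is quoted, and the construction of fields for the flux representation is only sketched. Korda and Ríos-Zertuche [10] prove a related exactness theorem for occupation measures, using the coarea formula and De Giorgi's structure theorem.

The closest earlier arguments are the following two.

- Bombieri, De Giorgi, and Giusti [3] show that level sets of functions of least gradient are minimal. They rescale a truncation and pass to the limit, and we borrow this strategy. They justify the truncation by the coarea formula. A recent variant [11] uses a calibrating field and the Anzellotti pairing instead.
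- Bouchitté and Fragalà [4, section 4.3] deduce a generalized coarea formula from a splitting inequality like that of Lemma B. They verify it for their lifted functional through an integral representation.

Thus the splitting inequality itself is known. We prove it directly from two test fields, by a commutator estimate in the style of Friedrichs, and go from it to the theorem without any coarea formula.

Dual representations of convex functionals of measures are known in greater generality [5, 12, 15]. Continuity of projections onto converging convex sets is classical [16, Chapter 4], and the computation of $D\mathbf 1_u$ below is of the kind used in [1, Lemma 2.10]. We prove the versions that we need.

## 3. Convex representation

Let $\Omega\subset\mathbb R^d$ be bounded and open, and put $Q=\Omega\times\mathbb R$. We write $z=(x,t)$ for points of $Q$ and $p=(p^x,p^t)$ for vectors of $\mathbb R^{d+1}$. Our standing assumption is:

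**(H)** The function $f:Q\times\mathbb R^d\to[0,\infty]$ is lower semicontinuous (l.s.c.). Each $f(z,\cdot)$ is convex, each $f(\cdot,\xi)$ is continuous into $[0,\infty]$, and $f(z,0)<\infty$.

A real-valued $f\ge0$ that is continuous in $z$ and convex in $\xi$ is jointly continuous [14, Theorem 10.7], so it satisfies (H). Where indicated, we also assume:

**(G)** There are $c>0$ and $C\ge0$ with $f(z,\xi)\ge c|\xi|-C$ for all $z,\xi$.

Let $f^\infty(z,\xi)=\lim_{\lambda\to\infty}f(z,\lambda\xi)/\lambda$. We call $f$ *superlinear* if $f^\infty(z,\xi)=\infty$ for all $z$ and all $\xi\ne0$. Following [13], define

$$h(z,p)=\begin{cases}|p^t|\,f(z,p^x/|p^t|)&\text{if }p^t<0,\\ f^\infty(z,p^x)&\text{if }p^t=0,\\ +\infty&\text{if }p^t>0,\end{cases}\qquad \mathcal F(v)=\int_Q h(z,\nu)\,d|Dv|. \tag{3.1}$$

Here $v\in BV_{\rm loc}(Q)$ and $Dv=\nu|Dv|$. Since $h$ is positively one-homogeneous in $p$, so is $\mathcal F$. For the same reason, $\mathcal F(v)=\int h(z,b)\,d\mu$ whenever $Dv=b\mu$ with $\mu\ge0$.

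With $f^*$ the convex conjugate in $\xi$, let

$$K(z)=\{q:\ q^t\ge f^*(z,q^x)\}=\{q:\ q^x\cdot\xi-q^t\le f(z,\xi)\ \text{ for all }\xi\}.$$

This set is closed and convex, and it contains $0$. Let $\mathcal K$ be the set of fields $\phi\in C_0(Q;\mathbb R^{d+1})$ with $\phi(z)\in K(z)$ for all $z$, and let $\mathcal K_c$ consist of those with compact support. In section 3.2 we show, independently of section 3.1, that

$$h(z,p)=\sup_{q\in K(z)}q\cdot p,\qquad \mathcal F(v)=\sup_{\phi\in\mathcal K_c}\int_Q\phi\cdot Dv. \tag{3.2}$$

We use two elementary facts about a function $v$ of finite variation on an open set $U$.

- **Mollification.** Let $\rho_\varepsilon\ge0$ be a standard mollifier and $U_\varepsilon=\{z\in U:\operatorname{dist}(z,\partial U)>\varepsilon\}$. On $U_\varepsilon$, the function $v_\varepsilon=\rho_\varepsilon*v$ satisfies $\nabla v_\varepsilon=\rho_\varepsilon*Dv$ and $\int_{U_\varepsilon}|\nabla v_\varepsilon|\le|Dv|(U)$.
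- **Weak convergence.** If $v_k\to v$ in $L^1_{\rm loc}$ with bounded variations, then $|Dv|(U)\le\liminf|Dv_k|(U)$, and $\int\phi\cdot Dv_k\to\int\phi\cdot Dv$ for all $\phi\in C_c$. Indeed, integrate by parts for smooth $\phi$ and approximate uniformly. The same holds if the $v_k$ are defined on open sets increasing to $U$.

By (3.2), $\mathcal F$ is l.s.c. along such sequences.

For measurable $u:\Omega\to\mathbb R$, let $\mathbf 1_u$ be the characteristic function of $\{(x,t):t<u(x)\}$. Let $\mu_u$ be the image of Lebesgue measure under $x\mapsto(x,u(x))$. Integration in $t$ gives

$$D_t\mathbf 1_u=-\mu_u. \tag{3.3}$$

Put $X=\{u\in L^1_{\rm loc}(\Omega):|Du|(\Omega)<\infty\}$. The next lemma translates between functions and their subgraphs.

**Lemma A.** *Assume (H), and let $u:\Omega\to\mathbb R$ be measurable.*

*(a) If $u\in W^{1,1}_{\rm loc}(\Omega)$, then $D\mathbf 1_u=(\nabla u,-1)\mu_u$, and hence $\mathcal F(\mathbf 1_u)=F(u)$.*

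*(b) We have $|D\mathbf 1_u|(Q)<\infty$ if and only if $u\in X$. In that case $Du(B)=D_x\mathbf 1_u(B\times\mathbb R)$ for Borel sets $B\subset\Omega$, and $u\in L^1(\Omega)$ if $\Omega$ is Lipschitz.*

*(c) If $f$ is superlinear, $u\in X$, and $\mathcal F(\mathbf 1_u)<\infty$, then $u\in W^{1,1}_{\rm loc}(\Omega)$ and $\nabla u\in L^1(\Omega)$.*

*Proof.* (a) Take $\varphi\in C_c^1(Q)$ and set $\Phi(x,t)=\int_{-\infty}^t\varphi(x,r)\,dr$. The Sobolev function $\Phi(x,u(x))$ has compact support, so its gradient has integral zero:

$$0=\int_Q\mathbf 1_u\nabla_x\varphi\,dz+\int_\Omega\varphi(x,u)\nabla u\,dx.$$

Together with (3.3), this is the claim.

(b) If $u\in X$, apply (a) to $u_\varepsilon$ and let $\varepsilon\to0$. This gives $|D\mathbf 1_u|(Q)\le|\Omega|+|Du|(\Omega)$.

Conversely, suppose $|D\mathbf 1_u|(Q)<\infty$. The truncation of $u$ at $\pm k$ is $u_k=-k+\int_{-k}^k\mathbf 1_u\,dt$, so $Du_k(B)=D_x\mathbf 1_u(B\times(-k,k))$. Let $U\subset\Omega$ be a ball, or one of the finitely many components of $\Omega$ if $\Omega$ is Lipschitz. Poincaré's inequality [2, Theorem 3.44] gives constants $c_k$ with

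$$\|u_k-c_k\|_{L^1(U)}\le C_U|Du_k|(U)\le C_U|D\mathbf 1_u|(Q).$$

The $c_k$ are bounded, because $u$ is bounded on some subset of $U$ of positive measure. Since $|u_k|\uparrow|u|$, we get $u\in L^1(U)$. Now let $k\to\infty$ in the formula for $Du_k$.

(c) For superlinear $f$ and $|\nu|=1$, finiteness of $h(z,\nu)$ forces $\nu^t<0$. Thus $|D\mathbf 1_u|\ll|D_t\mathbf 1_u|=\mu_u$. By (b), $Du$ vanishes on Lebesgue null sets. ∎

As in [13], we extend $F$ to functions with jumps by the energy of the subgraph: $F(u):=\mathcal F(\mathbf 1_u)$ for $u\in X$. By (a), this agrees with (1.1) on Sobolev functions. Section 4 gives its explicit form for the models of [13].

### 3.1. Convex relaxation

Let $\mathcal C$ be the set of functions $v\in BV_{\rm loc}(Q;[0,1])$ with $|Dv|(Q)<\infty$ such that, for a.e. $x$,

$$v(x,t)\to1\ \text{ as }t\to-\infty,\qquad v(x,t)\to0\ \text{ as }t\to+\infty$$

in the sense of essential limits. This is the class of [13], with "$BV$" read as finite variation, since these functions are not integrable on $Q$. It contains $\mathbf 1_u$ for all $u\in X$. The relaxed problem is

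$$\min_{v\in\mathcal C}\mathcal F(v). \tag{3.4}$$

**Theorem 3.1.** *Assume (H) and (G), and let $v^*$ be a minimizer of (3.4) with finite energy. For every $s\in(0,1)$, the function $\mathbf 1_{\{v^*>s\}}$ also minimizes (3.4), and it equals $\mathbf 1_u$ a.e. for a global minimizer $u$ of $F$ over $X$. Moreover:*

*(i) If $f$ is superlinear, then $u\in W^{1,1}_{\rm loc}(\Omega)$. If $\Omega$ is Lipschitz, then $u\in BV(\Omega)$. If both hold, then $u$ belongs to $W^{1,1}(\Omega)$ and minimizes (1.1) there.*

*(ii) The conclusions hold for $s=0$ if and only if, for a.e. $x$, the function $v^*(x,\cdot)$ vanishes a.e. near $+\infty$.*

*(iii) Without (G), the conclusions hold for a.e. $s\in(0,1)$.*

The proof rests on the following inequality.

**Lemma B.** *Assume (H). Let $\alpha,\beta\in C^1(\mathbb R)$ be nondecreasing with $\alpha(r)+\beta(r)=r$. If $v$ has finite variation on $Q$, then so do $\alpha(v)$ and $\beta(v)$, and*

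$$\mathcal F(\alpha(v))+\mathcal F(\beta(v))\le\mathcal F(v).$$

*Proof.* The functions $\alpha(v_\varepsilon)$ and $\beta(v_\varepsilon)$ converge to $\alpha(v)$ and $\beta(v)$ in $L^1_{\rm loc}$, with variations at most $|Dv|(Q)$. This proves the first claim.

Fix $\phi,\psi\in\mathcal K_c$ with a common modulus of continuity $\omega$, and take $\varepsilon$ so small that their supports lie in $Q_\varepsilon$. Put $a=\alpha'(v_\varepsilon)\in[0,1]$. The classical chain rule and $\nabla v_\varepsilon=\rho_\varepsilon*Dv$ give

$$\int\big(\phi\cdot\nabla\alpha(v_\varepsilon)+\psi\cdot\nabla\beta(v_\varepsilon)\big)\,dz=\int_Q\int_{Q_\varepsilon}\rho_\varepsilon(z-y)\big[a(z)\phi(z)+(1-a(z))\psi(z)\big]\cdot\nu(y)\,dz\,d|Dv|(y).$$

For $|z-y|\le\varepsilon$, the vector in brackets is within $\omega(\varepsilon)$ of

$$a(z)\phi(y)+(1-a(z))\psi(y)\in K(y).$$

Its product with $\nu(y)$ is therefore at most $h(y,\nu(y))+\omega(\varepsilon)$, which is nonnegative. Hence the right side is at most $\mathcal F(v)+\omega(\varepsilon)|Dv|(Q)$. Letting $\varepsilon\to0$ gives

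$$\int\phi\cdot D\alpha(v)+\int\psi\cdot D\beta(v)\le\mathcal F(v).$$

Take the suprema over $\phi$ and $\psi$, using (3.2). ∎

The weight $a$ may oscillate arbitrarily fast, since only the two fixed fields are moved from $z$ to $y$. This is why no information about the level sets of $v$ is needed.

*Proof of Theorem 3.1.* Write $m=\mathcal F(v^*)$. Fix $\theta\in C^1(\mathbb R)$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $0\le\theta'\le2$. For $s\in[0,1)$ and $0<\delta\le1-s$, put

$$w_\delta=\theta\Big(\frac{v^*-s}{\delta}\Big).$$

*Step 1: each $w_\delta$ is a minimizer.* Let $\lambda=\delta/2$, $\alpha(r)=\lambda\theta((r-s)/\delta)$, and $\beta(r)=r-\alpha(r)$. The maps $\alpha/\lambda$ and $\beta/(1-\lambda)$ are nondecreasing and fix $0$ and $1$. Hence $w_\delta=\alpha(v^*)/\lambda$ and $\tilde w=\beta(v^*)/(1-\lambda)$ both belong to $\mathcal C$. By Lemma B,

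$$\lambda\,\mathcal F(w_\delta)+(1-\lambda)\,\mathcal F(\tilde w)\le m.$$

Both energies are at least $m$, so both equal $m$.

*Step 2: let $\delta\to0$.* Any $w\in\mathcal C$ of finite energy satisfies $D_tw\le0$, by (3.1). Thus almost every slice $w(x,\cdot)$ agrees a.e. with a nonincreasing function, and $|D_tw|(Q)\le|\Omega|$. Condition (G) gives $h(z,p)\ge c|p^x|-C|p^t|$, so

$$c\,|D_xw_\delta|(Q)\le m+C|\Omega|.$$

The variations of the $w_\delta$ are therefore bounded. Since $w_\delta\to\mathbf 1_{\{v^*>s\}}$ pointwise, the limit has finite variation, and lower semicontinuity gives $\mathcal F(\mathbf 1_{\{v^*>s\}})\le m$.

*Step 3: read off the solution.* The slices of $v^*$ are nonincreasing, so $\mathbf 1_{\{v^*>s\}}=\mathbf 1_u$ a.e. for a measurable $u:\Omega\to[-\infty,\infty]$. For $s\in(0,1)$, the limits defining $\mathcal C$ make $u$ finite a.e. For $s=0$, it is finite a.e. exactly under the condition in (ii). Whenever $u$ is finite a.e., we have $\mathbf 1_u\in\mathcal C$, and $u\in X$ by Lemma A(b). For every $u'\in X$,

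$$F(u)=\mathcal F(\mathbf 1_u)=m\le\mathcal F(\mathbf 1_{u'})=F(u').$$

This proves the main assertion and (ii). Part (i) is Lemma A(b) and (c).

For (iii), note that (G) served only to bound the variations along a sequence $\delta\to0$. For fixed $\delta$, integrating first in $s$ gives

$$\int_0^1\int_{Q_\varepsilon}\Big|\nabla\,\theta\Big(\frac{v^*_\varepsilon-s}{\delta}\Big)\Big|\,dz\,ds\le\int_{Q_\varepsilon}|\nabla v^*_\varepsilon|\,dz\le|Dv^*|(Q).$$

Apply Fatou's lemma as $\varepsilon\to0$, and again along $\delta=1/k$. It follows that $\liminf_k|Dw_{1/k}|(Q)<\infty$ for a.e. $s$, which is all that Step 2 needs. ∎

### 3.2. Duality

We now prove (3.2).

**Theorem 3.2.** *Assume (H). Then $h(z,\cdot)$ is the support function of $K(z)$, and*

$$\mathcal F(v)=\sup_{\phi\in\mathcal K_c}\int_Q\phi\cdot Dv\qquad\text{for all }v\in BV_{\rm loc}(Q).$$

*If $|Dv|(Q)<\infty$, then $\mathcal K_c$ may be replaced by $\mathcal K$. In particular, for every $u\in X$, and so for every $u\in W^{1,1}(\Omega)$,*

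$$F(u)=\mathcal F(\mathbf 1_u)=\sup_{\phi\in\mathcal K}\int_Q\phi\cdot D\mathbf 1_u.$$

We begin with the pointwise assertion. Let $\sigma(z,\cdot)$ be the support function of $K(z)$. For $p^t<0$, the identity $f^{**}=f$ gives $\sigma=h$. For $p^t>0$, both are $+\infty$. Put $e=(0,-1)$, so that $\sigma(z,e)=f(z,0)$. A support function is subadditive and l.s.c., hence

$$\sigma(z,p+\delta e)\le\sigma(z,p)+\delta f(z,0),\qquad \sigma(z,p)=\lim_{\delta\downarrow0}\sigma(z,p+\delta e). \tag{3.5}$$

For $p^t=0$, this limit is $f^\infty(z,p^x)$. Thus $\sigma=h$ everywhere.

Let $P(z,y)$ be the orthogonal projection of $y\in\mathbb R^{d+1}$ onto $K(z)$. It is $1$-Lipschitz in $y$, and $P(z,0)=0$. It is the unique point $q$ with

$$q\in K(z),\qquad h(z,y-q)\le q\cdot(y-q). \tag{3.6}$$

**Lemma C.** *Under (H), $P$ is continuous on $Q\times\mathbb R^{d+1}$.*

*Proof.* It suffices to fix $y$ and let $z_k\to z$. The points $q_k=P(z_k,y)$ are bounded by $|y|$, so we need only show that every subsequential limit $q$ satisfies (3.6). The inequalities $q_k^x\cdot\xi-q_k^t\le f(z_k,\xi)$ pass to the limit, so $q\in K(z)$. By (3.5) and (3.6), for $\delta>0$,

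$$h(z_k,y-q_k+\delta e)\le q_k\cdot(y-q_k)+\delta f(z_k,0).$$

The last component of $y-q_k+\delta e$ is at most $-\delta$, because $h(z_k,y-q_k)$ is finite. On $\{p^t<0\}$ the function $h$ is jointly l.s.c., because $f$ is. Letting $k\to\infty$ and then $\delta\to0$ gives (3.6). ∎

*Proof of Theorem 3.2.* Since $\phi\cdot\nu\le h(z,\nu)$ for every $\phi\in\mathcal K$, no flux exceeds $\mathcal F(v)$. It remains to show that $S:=\sup_{\phi\in\mathcal K_c}\int\phi\cdot Dv$ is at least $\mathcal F(v)$.

If $y\in C_c(Q;\mathbb R^{d+1})$, then $z\mapsto P(z,y(z))$ belongs to $\mathcal K_c$ by Lemma C. Hence

$$\int_Q P(z,y(z))\cdot\nu\,d|Dv|\le S. \tag{3.7}$$

As $P$ is $1$-Lipschitz in $y$, density extends (3.7) to all $y\in L^1(|Dv|;\mathbb R^{d+1})$.

The point $P(z,n\nu)$ maximizes $q\cdot\nu-|q|^2/(2n)$ over $K(z)$. Therefore

$$P(z,n\nu)\cdot\nu\ge q\cdot\nu-\frac{|q|^2}{2n}\qquad\text{for all }q\in K(z).$$

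The left side is thus nonnegative (take $q=0$), and its lower limit as $n\to\infty$ is at least $h(z,\nu)$. Let $A_n$ be compact sets increasing to $Q$. Apply (3.7) with $y=n\nu$ on $A_n$ and $y=0$ elsewhere. Fatou's lemma gives $\mathcal F(v)\le S$. The last assertion of the theorem follows from Lemma A. ∎

**Remark 3.3.** The qualifications in Theorem 3.1 are necessary.

- *The level $0$.* For $f=|\xi|^2$, the function $v^*=1/(1+e^t)$ has zero energy, but $\{v^*>0\}=Q$. The condition in (ii) is automatic if $f(x,t,\xi)\ge\gamma(t)$ for a continuous $\gamma\ge0$ that tends to $\infty$ as $t\to+\infty$. Indeed, the functions $u_s$ of Step 3 increase to $u_0$ as $s\downarrow0$. They satisfy $\int\gamma(u_s)\,dx\le m$ by (3.3), so $u_0<\infty$ a.e. by Fatou's lemma.
- *Growth.* Take $f=0$ and $\Omega=(0,1)$. Let $u_k$ be the characteristic function of $\bigcup_{j\le k}\big(\frac1{2j+1},\frac1{2j}\big)$. With $\mathbf 1_2$ denoting the subgraph function of the constant $2$, the function $v^*=\frac12\mathbf 1_2+\sum_{k\ge1}2^{-k-1}\mathbf 1_{u_k}$ is a minimizer. Its level set $\{v^*>\frac12\}$ is the subgraph of $\sup_ku_k$, which has infinite variation.
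- *Integrability.* Let $f=|\xi|^2$, and let $\Omega$ have infinitely many components. A nonintegrable, locally constant $u$ gives a minimizer $\mathbf 1_u$.

**Remark 3.4.** The proof of Theorem 3.1 compares $v^*$ only with its compositions with nondecreasing $C^1$ maps fixing $0$ and $1$. It therefore applies unchanged in two commonly used subclasses of $\mathcal C$, with $F$ minimized over the corresponding functions $u$.

- One may require $v=1$ for $t<t_0$ and $v=0$ for $t>t_1$. Then $t_0\le u\le t_1$, and the condition in (ii) always holds.
- One may require $v-\mathbf 1_0\in L^1(Q)$. Then, for $s\in(0,1)$, we have $\|u\|_{L^1}\le\|v^*-\mathbf 1_0\|_{L^1}/\min(s,1-s)$.

In both cases $u$ is integrable without any regularity of $\partial\Omega$.

## 4. Convex regularity terms

The models of [13] have the form

$$f(x,t,\xi)=g(x,t)+R(\xi).$$

They satisfy (H) if $g:Q\to[0,\infty)$ is continuous and $R:\mathbb R^d\to[0,\infty]$ is convex and l.s.c. with $R(0)<\infty$. The quadratic, total variation, Huber, and Lipschitz regularizers all satisfy (G).

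The quadratic and Lipschitz regularizers are superlinear, so thresholding produces locally Sobolev solutions. For the other two, solutions may jump. The next proposition, which is not used in section 3, confirms that our extension of $F$ is then the usual one.

**Proposition 4.1.** *Let $g$ and $R$ be as above, and let $u\in X$ have Lebesgue decomposition $Du=\nabla u\,dx+D^su$. Then*

$$F(u)=\int_\Omega g(x,u)\,dx+J(u),\qquad J(u):=\int_\Omega R(\nabla u)\,dx+\int_\Omega R^\infty\Big(\frac{dD^su}{d|D^su|}\Big)\,d|D^su|.$$

*Proof.* Let $h_R$ and $\mathcal F_R$ be given by (3.1) for the Lagrangian $R$. For $p^t\le0$ we have $h(z,p)=g(z)|p^t|+h_R(p)$. By (3.3), it suffices to show that $\mathcal F_R(\mathbf 1_u)=J(u)$.

The quantity $J(u)$ is the integral of the convex, one-homogeneous function $h_R$ against the measure $(Du,-dx)$. By Lemma A(b) and (3.3), this measure is the projection of $D\mathbf 1_u$ onto $\Omega$. Jensen's inequality gives $J(u)\le\mathcal F_R(\mathbf 1_u)$.

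Conversely, Jensen's inequality also gives $\int_{\Omega_\varepsilon}R(\nabla u_\varepsilon)\,dx\le J(u)$. If $\phi$ is a compactly supported admissible field for $R$, then $\int\phi\cdot D\mathbf 1_{u_\varepsilon}\le J(u)$ for small $\varepsilon$, by Lemma A(a). Let $\varepsilon\to0$ and apply Theorem 3.2. ∎

For $R(\xi)=|\xi|$ and Lipschitz $\Omega$, every threshold $s\in(0,1)$ of a finite-energy relaxed minimizer thus gives a global minimizer of $|Du|(\Omega)+\int_\Omega g(x,u)\,dx$ over $BV(\Omega)$.

## 5. Conclusion

Under (H), both theorems of [13] follow from simple properties of the sets $K(z)$. Projection onto these sets is continuous and produces the flux representation. Their convexity allows two test fields to be blended, which shows that thin layers of a minimizer are minimizers. Thresholding is the limit of this operation.
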